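\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sV}{\mathsf{V}}

\title{The Buffer Cost of Not Knowing the Future\\ in Product Assembly with Markov Supply and Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a plant that buys $M$ types of raw materials, assembles them into products, and sets prices. Supply and demand conditions follow an observed Markov chain with mixing time $\tau$, whose transition probabilities may change over time. The benchmark is a plant with buffers of size $B$ that knows the entire future of the chain, though not the random responses of consumers. Given the probability laws, we construct a causal policy whose expected time average profit is within $\epsilon$ of this benchmark. Its buffers have size $O(B\sqrt{M\tau}\,\log^{3/2}(2MB\tau/\epsilon))$ when prices and per-slot profits are scaled to be at most $1$ in magnitude. The constant is universal, and no convexity or nondegeneracy condition is needed. Conversely, some systems require buffers of size $\Omega(B\sqrt{M\tau})$, and some growth as $\epsilon\rightarrow 0$ is unavoidable. Up to a logarithmic factor, perfect lookahead is therefore worth a factor $\sqrt{M\tau}$ in storage in the worst case.
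\end{abstract}

\section{Introduction}

This paper asks how much storage an assembly plant must add to make up for not knowing the future. We use the model of Neely and Huang \cite{NH}. A plant keeps $M$ raw materials in separate buffers and builds $K$ products from them. In each slot it sees the current market conditions, buys materials, and posts prices. Consumers then respond at random.

The algorithm of \cite{NH} has two kinds of guarantees. For ergodic conditions it comes within $\epsilon$ of the best profit possible with infinite buffers, with a buffer bound of order at least $1/\epsilon$. For arbitrary conditions it comes within $\epsilon$ of a policy that looks $T$ slots ahead, with a buffer bound of order $T/\epsilon$. The authors point out that their profit-buffer tradeoff may not be the best one. In particular, the bounds do not say what lookahead is worth. A plant that knows the future can buy just in time, and may earn a high profit with very small buffers. Is a factor like $1/\epsilon$ the true cost of ignorance?

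We show that for Markov conditions it is not, and we find the true cost up to a logarithmic factor. Our benchmark has buffers of size $B$ and \emph{unlimited} lookahead on the supply and demand states. As in \cite{NH}, it does not foresee the random consumer responses. Suppose the states form an observed, possibly time-inhomogeneous Markov chain with mixing time $\tau$. Let $\phi_{max}$ bound prices and per-slot profits, and put $\Lambda=2MB\tau\phi_{max}/\epsilon$. We prove that a causal policy that knows the probability laws comes within $\epsilon$ of the benchmark with buffers of size
\[ O\big(B\sqrt{M\tau}\,\log^{3/2}\Lambda\big). \]
The bound depends on the products, prices and probabilities only through $\tau$ and $\phi_{max}$. It holds for every $B\geq1$, including small values for which the benchmark is far from the infinite buffer optimum. We also give systems, with $\Lambda$ polynomial in $M,B,\tau$, in which every causal policy needs $\Omega(B\sqrt{M\tau})$. Thus the dependence on the three parameters is jointly optimal, apart from the logarithm. For a finite, irreducible, time-homogeneous chain, the transition probabilities can be learned online. These are results about information. Our policy simulates the benchmark and evaluates expectations over it, and we make no claim about running time.

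A natural first attempt is to imagine a past and a future consistent with the current state, and to copy what the benchmark would do there. This earns the right expected profit, but the inventory wanders like a random walk. We instead imagine two scenarios and choose between them with a slightly biased coin. The main step (Lemma \ref{lem:drift}) finds a bias that pulls the inventory back, in every direction, at least as fast as the walk spreads. The bias is driven by inventory errors that are several mixing times old. They have mean zero and are nearly independent of current prices, so the correction costs almost no profit.

Earlier work on buffer tradeoffs measures profit against the infinite buffer optimum. The drift-plus-penalty method \cite{GNT} gives backlog $O(1/\epsilon)$, also under Markov states \cite{HN}. Under structural assumptions the order can be improved to about $1/\sqrt{\epsilon}$ or $\log(1/\epsilon)$ \cite{BG,Neely07,SN}, with constants that depend on the instance. Spencer, Sudan and Xu \cite{SSX} show that, in an admission control problem, lookahead reduces a logarithmically growing average queue to a constant. Li et al.\ \cite{LSPV} study the extra resources that causality requires in a worst-case procurement model. Giving an online algorithm more space than the offline benchmark goes back to Sleator and Tarjan \cite{ST}.

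The closest comparisons with a clairvoyant trader concern one asset with independent prices. Correa et al.\ \cite{Correa} obtain constant competitive ratios. Aggarwal et al.\ \cite{AGWZ} allow different buying and selling prices, and obtain the ratio $1-O(\log B_0/\sqrt{B_0})$ for i.i.d.\ prices and initial stock $B_0$. Anunrojwong, Kumar and Kumar \cite{AKK} determine regret rates for i.i.d.\ prices when storage is proportional to the horizon, also using simulated scenarios. For bundles of several goods and adversarial arrivals, Azar et al.\ \cite{ABLV} obtain a logarithmic ratio against a benchmark that pays slightly more for supplies. Our result treats many materials and dependent states, and recovers all but $\epsilon$ of the benchmark's profit for each fixed $B$.

We borrow several tools. A coin whose bias is linear in the accumulated error is the idea of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. There the algorithm creates all the noise itself, whereas here it must also absorb noise from the market. Second moment balance equations were used to bound queueing performance in \cite{BPT,KK}. We also use a forward-backward martingale decomposition in the spirit of \cite{LZ}, a block coupling as in \cite{Berbee}, and a virtual inventory with deficits similar to those in \cite{JW,SN}.

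Section \ref{sec:model} describes the model, and Section \ref{sec:value} states the main theorems. Section \ref{sec:alg} develops and analyzes the policy. Section \ref{sec:unknown} treats unknown transition probabilities. The lower bounds are proved in the appendices.

\section{System Model}\label{sec:model}

Time is slotted. The integer vector $Q(t)=(Q_1(t),\ldots,Q_M(t))$ is the inventory at the start of slot $t$. One unit of product $k$ uses $\beta_{mk}$ units of material $m$, where $\beta_{mk}$ is a non-negative integer. We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $\preceq$ for the semidefinite order.

\subsection{Purchasing, Pricing and Sales}

On slot $t$ the plant observes a state $\omega(t)$ from a finite or countable set. It determines the supply state $X(t)$, which includes unit costs $x_m(t)\geq0$, and the consumer demand state $Y(t)$. The plant chooses a purchase vector $A(t)$ from a set $\mathcal{A}(X(t))$ of non-negative integer vectors. We assume only that this set contains $0$ and is closed under decreasing entries. This covers the supply limits and the budget constraint of \cite{NH}. The plant also chooses offers $Z_k(t)\in\{0,1\}$ and non-negative prices $P_k(t)\in\mathcal{P}_k$.

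The integer demand vector $D(t)$ is then revealed. It is a function of $\omega(t)$, $Z(t)$, $P(t)$ and a random \emph{seed}. The seeds are i.i.d.\ over slots and independent of the state process. Demand for one product may depend on all prices. Finally the plant chooses integer sales $\tilde D(t)$ with
\[ 0\leq\tilde D_k(t)\leq Z_k(t)D_k(t),\qquad \sum_k\beta_{mk}\tilde D_k(t)\leq Q_m(t). \]
With assembly costs $\alpha_k\geq0$, the inventory and the profit are given by
\begin{align*}
Q_m(t+1)&=Q_m(t)-\sum_k\beta_{mk}\tilde D_k(t)+A_m(t),\\
\phi(t)&=\sum_k(P_k(t)-\alpha_k)\tilde D_k(t)-\sum_m x_m(t)A_m(t).
\end{align*}
We assume that a finite constant $\phi_{max}$ bounds every price and every possible value of $|\phi(t)|$. A policy has \emph{buffer size} $B$ if $Q(t)\in[0,B]^M$ for all $t$ with probability 1. It is \emph{causal} if each decision uses only what has been observed so far, together with private randomness.

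\subsection{The State Process}

The process $\omega(t)$ is a Markov chain that is not affected by the plant. Its initial distribution is arbitrary, and its transition probabilities may depend on $t$. For a positive integer $\tau$, it has \emph{mixing time at most $\tau$} if for all $t$ and all states $\omega,\omega'$,
\begin{equation}\label{eq:mix}
d_{TV}\big(\Pr[\omega(t+\tau)\in\cdot\mid\omega(t)=\omega],\ \Pr[\omega(t+\tau)\in\cdot\mid\omega(t)=\omega']\big)\leq\tfrac12 ,
\end{equation}
where $d_{TV}$ is total variation distance. After $j\tau$ slots the distance is then at most $2^{-j}$. Every finite ergodic chain satisfies (\ref{eq:mix}) for some $\tau$. Independent states with arbitrary time-varying distributions satisfy it with $\tau=1$. Time averages need not converge.

\subsection{The Lookahead Benchmark}

For a finite sequence of states $w$, let $v_B(w)$ be the supremum of the expected total profit over policies with buffer size $B$ that are told $w$ in advance. Such a policy may choose its initial inventory in $\{0,\ldots,B\}^M$ for free. It may react to demands as they occur, but does not see the seeds in advance. Define
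\[ \Phi_B(t)=\expect{v_B(\omega(0),\ldots,\omega(t-1))}. \]
A policy for a concatenated sequence $ww'$ enters $w'$ with some inventory in $\{0,\ldots,B\}^M$, and faces fresh seeds there. Hence
\begin{equation}\label{eq:subadd}
v_B(ww')\leq v_B(w)+v_B(w').
\end{equation}

\section{Characterizing the Value of Lookahead}\label{sec:value}

All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ from here on are universal.

\begin{thm}[Matching Unlimited Lookahead]\label{thm:main}
Suppose $\omega(t)$ has mixing time at most $\tau$, and the plant knows the laws of the states and of the demands. Fix an integer $B\geq1$ and $0<\epsilon\leq\phi_{max}$, and let $\Lambda=2MB\tau\phi_{max}/\epsilon$. There are an integer $T=O(\Lambda^3)$ and a causal policy with buffer size
\[ Q_{max}=O\big(B\sqrt{M\tau}\,\log^{3/2}\Lambda\big) \]
such that, from any initial inventory within these buffers and for every positive multiple $t$ of $T$,
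\[ \frac1t\sum_{s=0}^{t-1}\expect{\phi(s)}\geq\frac{\Phi_B(t)}{t}-\epsilon . \]
If the states are independent over slots, $Q_{max}=O(B\sqrt M\log\Lambda)$ suffices.
\end{thm}

\begin{proof} See Section \ref{sec:alg}. \end{proof}

For other values of $t$ the bound holds with an additional loss of $2\phi_{max}T/t$. The theorem shows that lookahead cannot change the exponent of the profit-buffer tradeoff. If, in a fixed system, a plant with lookahead comes within $\epsilon$ of a long run profit target using buffers of order $\epsilon^{-a}$, then a causal plant does so using buffers of order $\epsilon^{-a}\log^{3/2}(1/\epsilon)$.

\begin{thm}[Necessity of $\sqrt{M\tau}$]\label{thm:lower}
Let $M\geq2$ be a power of two, let $\tau\geq1$ and $B\geq2$ be integers, and put $b=\lfloor B/2\rfloor$. There is a system with $M$ materials and $\phi_{max}=O(B\tau M^2)$, driven by a finite ergodic time-homogeneous chain with mixing time at most $\tau$, in which every causal policy with buffer size $Q_{max}\geq1$ satisfies
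\[ \limsup_{t\rightarrow\infty}\frac1t\sum_{s=0}^{t-1}\expect{\phi(s)}\leq\liminf_{t\rightarrow\infty}\frac{\Phi_B(t)}t-\frac{3b}8+\frac{Q_{max}}{\sqrt{\tau(M-1)}} . \]
In particular, coming within $\epsilon=1/8$ of the benchmark requires $Q_{max}\geq\frac b4\sqrt{\tau(M-1)}$.
\end{thm}

\begin{proof} See Appendix B. \end{proof}

Other values of $M\geq2$ are covered by adding unused materials. On these systems the two theorems differ by a factor $O(\log^{3/2}(MB\tau))$. Taking $M=B=2$ and $\tau$ large also shows that, without a bound on the mixing time, the buffers must grow polynomially in $\phi_{max}/\epsilon$.

The logarithm cannot be removed entirely, even for two materials and i.i.d.\ states.

\begin{thm}[Dependence on $\epsilon$]\label{thm:log}
For every integer $\gamma\geq2$ there is a system with $M=2$, i.i.d.\ states and $\phi_{max}=1$ with the following property. For $B=36\gamma$, every causal policy with buffer size at most $\gamma B/9$ falls short of the benchmark's long run average profit by at least $\exp(-O(\gamma^2\log\gamma))$.
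\end{thm}

\begin{proof} See Appendix C. \end{proof}

So the worst-case ratio $Q_{max}/B$ is $\Omega\big(\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}\big)$ as $\epsilon\rightarrow0$.

\section{A Causal Purchasing and Pricing Algorithm}\label{sec:alg}

The algorithm has a positive integer parameter $\ell$, chosen at the end. Let $n=2\tau\ell$, or $n=1$ if the states are independent. Define
\begin{equation}\label{eq:params}
R=B\sqrt M,\qquad L=40000\,n\ell,\qquad \Gamma=\lceil 10100\,R\sqrt n\,\ell\rceil,\qquad Q_{max}=2\Gamma+3B .
\end{equation}
The constants are not optimized. Time is divided into frames of $T$ slots, where $T$ is a multiple of $n$. We describe one frame and number its slots $0,\ldots,T-1$. \emph{Block} $i$ consists of the slots $in,\ldots,(i+1)n-1$.

\subsection{Sampling the Lookahead Policy}

For each state sequence of the frame, fix an initial inventory and a policy with buffer size $B$ that attain $v_B$ to within $\epsilon T/3$. Call this collection the \emph{plan}. A \emph{run} of the plan draws $w(0),\ldots,w(T)$ with the law of $\omega(0),\ldots,\omega(T)$, draws fresh seeds, and applies the policy for $w(0),\ldots,w(T-1)$. Let $Q^*(t)$ and $\phi^*(t)$ be its inventory and profit, and put
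\[ q(t)=Q^*(t)/R,\qquad \xi^*(t)=q(t+1)-q(t). \]
The vectors $q(t)$, and all their conditional expectations, lie in a cube of diameter $1$.

A \emph{candidate} for slot $t$ and state $\omega$ is generated by two simulations.
\begin{enumerate}
\item Draw $w$ conditionally on $w(t)=\omega$, and run the plan up to the start of slot $t$. Record $q(t)$ and the plan's decision for slot $t$. The decision consists of purchases, offers, prices, and a rule for choosing sales once demand is seen.
\item Keep $w(t),\ldots,w(T)$ and redraw $w(0),\ldots,w(t-1)$ conditionally on them. Run the plan again, with fresh randomness, to the end of slot $t$. Record the resulting scaled inventory $q^\dagger(t+1)$.
\end{enumerate}
The candidate's \emph{signal} is
\[ S=q(t)-2q^\dagger(t+1). \]
All signals lie in a set of diameter $3$.

Let $\clip(x)$ be the point of $[-n^{-1/2},n^{-1/2}]$ closest to $x$. The \emph{selection rule with control $z\in\mathbb{R}^M$} generates two independent candidates for the observed state, with signals $S^1,S^2$. It selects the first with probability
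\[ \tfrac12\big(1+\clip\ip{z}{S^1-S^2}\big), \]
and otherwise the second. The selected decision is applied to the demand of the slot. Let $\phi^v(t)$ be the resulting profit and $R\,\xi(t)$ the resulting net change of materials, so that $\|\xi(t)\|\leq1$. We call these quantities \emph{virtual}, because they ignore the real inventory.

Let $g$ be a bounded function of the state, decision and demand of slot $t$, and let $g^*$ be its value in a run of the plan. Let $g^1,g^2$ be the values the two candidates would produce with independent seeds. The selection does not depend on those seeds, so
\begin{equation}\label{eq:select}
\expect{g\mid\omega}=\expect{g^*\mid w(t)=\omega}+\tfrac12\expect{\clip\ip{z}{S^1-S^2}\,(g^1-g^2)\mid\omega}.
\end{equation}
With the state drawn from the law of $\omega(t)$, define
\[ G(t)=\expect{\Cov(\xi^*(t),S\mid w(t))},\qquad e_t(z)=\expect{\big(|\ip{z}{S^1-S^2}|-n^{-1/2}\big)^+}. \]
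Here $\xi^*(t)$ is the increment of the candidate's first run, and $\Cov(x,y)=\mathbb{E}\,xy^\top-\mathbb{E}x\,\mathbb{E}y^\top$. Equivalently, $G(t)=\frac12\expect{(\xi^1-\xi^2)(S^1-S^2)^\top}$. For fixed $z$, (\ref{eq:select}) therefore gives
\begin{equation}\label{eq:linear}
\|\expect{\xi(t)}-\expect{\xi^*(t)}-G(t)z\|\leq e_t(z).
\end{equation}

\subsection{Computing the Drift}

We first separate the bounded part of the inventory motion from the part that accumulates. Let $h_t(\omega)=\expect{q(t)\mid w(t)=\omega}$, and define two functions of $(w(t),w(t+1))$:
\begin{align*}
a(t)&=\expect{q(t+1)\mid w(t),w(t+1)}-\expect{q(t+1)\mid w(t)},\\
r(t)&=\expect{q(t+1)\mid w(t),w(t+1)}-\expect{q(t+1)\mid w(t+1)}.
\end{align*}
Both have norm at most $1$. By the Markov property, the $a(t)$ are martingale differences in forward time and the $r(t)$ are martingale differences in reverse time. Directly from the definitions,
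\begin{equation}\label{eq:decomp}
\expect{\xi^*(t)\mid w(t)}+h_t(w(t))-h_{t+1}(w(t+1))=r(t)-a(t).
\end{equation}
Sampling a decision and a demand adds further noise. The total is measured by
\[ \Sigma(t)=\expect{a(t)a(t)^\top}+\expect{r(t)r(t)^\top}+\expect{\Cov(\xi^*(t),\xi^*(t)\mid w(t))}, \]
which satisfies $0\preceq\Sigma(t)\preceq3I$. The next lemma says that the signal supplies a restoring force as large as this noise, up to a telescoping term.

\begin{lem}[Drift Computation]\label{lem:drift}
There are symmetric matrices $H(0),\ldots,H(T)$ with $\|H(t)\|\leq1/4$ such that, for all $t<T$,
\begin{equation}\label{eq:drift}
G(t)+G(t)^\top\preceq H(t+1)-H(t)-\Sigma(t).
\end{equation}
Further, $\|G(t)^\top\theta\|\leq\frac32\sqrt{\theta^\top\Sigma(t)\theta}$ for all $\theta\in\mathbb{R}^M$.
\end{lem}

\begin{proof}
We work with scalar random variables defined on a run of the plan, with inner product $(f,f')=\mathbb{E}ff'$ and norm $|f|_2$. Conditional expectations are orthogonal projections. Let
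\[ \sF_t=\expect{\,\cdot\mid w(t)},\qquad \hat\sF_t=\expect{\,\cdot\mid w(t),w(t+1)},\qquad \sV_t=\expect{\,\cdot\mid w(t),\ldots,w(T)}. \]
Define the quadratic form
\begin{align*}
\kappa_t(f)&=|(1-\sF_t)f|_2^2-2|(\sV_t-\sF_t)f|_2^2\\
&=|f|_2^2+|\sF_tf|_2^2-2|\sV_tf|_2^2\\
&=|(1-\sV_t)f|_2^2-|(\sV_t-\sF_t)f|_2^2 ,
\end{align*}
and define $H(t)$ by $\theta^\top H(t)\theta=\kappa_t(\ip{\theta}{q(t)})$. In the last expression both terms lie between $0$ and $\Var(f)$. Since $\Var\ip{\theta}{q(t)}\leq\|\theta\|^2/4$, we have $\|H(t)\|\leq1/4$.

Fix $\theta$ and $t$, and write $f=\ip\theta{q(t)}$ and $f'=\ip\theta{q(t+1)}$. Given the first run of a candidate, the mean of $\ip\theta{q^\dagger(t+1)}$ is $\sV_tf'$. Thus
\[ \theta^\top G(t)\theta=\big((1-\sF_t)(f'-f),\,(1-\sF_t)f\big)-2\big((\sV_t-\sF_t)(f'-f),\,(\sV_t-\sF_t)f'\big). \]
To the first term apply $2(x'-x,x)=|x'|_2^2-|x|_2^2-|x'-x|_2^2$. To the second apply $2(x'-x,x')\geq|x'|_2^2-|x|_2^2$. This yields
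\begin{equation}\label{eq:step1}
2\theta^\top G(t)\theta\leq\kappa_t(f')-\kappa_t(f)-|(1-\sF_t)(f'-f)|_2^2 .
\end{equation}

It remains to compare $\kappa_t(f')$ with $\kappa_{t+1}(f')$. Put $a=\ip\theta{a(t)}=(\hat\sF_t-\sF_t)f'$ and $r=\ip\theta{r(t)}=(\hat\sF_t-\sF_{t+1})f'$. By Pythagoras,
\[ |\sF_{t+1}f'|_2^2-|\sF_tf'|_2^2=|a|_2^2-|r|_2^2 . \]
The Markov property gives $\hat\sF_t\sV_{t+1}=\sF_{t+1}$, and clearly $\hat\sF_t\sV_t=\hat\sF_t$. Therefore
\[ |\sV_tf'|_2^2-|\sV_{t+1}f'|_2^2=|(\sV_t-\sV_{t+1})f'|_2^2\geq|\hat\sF_t(\sV_t-\sV_{t+1})f'|_2^2=|r|_2^2 . \]
The second expression for $\kappa$ now gives $\kappa_{t+1}(f')-\kappa_t(f')\geq|a|_2^2+|r|_2^2$. Substituting into (\ref{eq:step1}) proves (\ref{eq:drift}).

For the last claim, every unit vector $u$ has $\Var(\ip uS\mid w(t))\leq9/4$. By Cauchy--Schwarz, $\theta^\top G(t)u\leq\frac32|(1-\sF_t)(f'-f)|_2\leq\frac32\sqrt{\theta^\top\Sigma(t)\theta}$.
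\end{proof}

Let $G_i$ and $\Sigma_i$ be the sums of $G(t)$ and $\Sigma(t)$ over block $i$, and define
\[ C_i=LI+H(in),\qquad J_i=I+G_iC_i^{-1}. \]
These matrices are deterministic, and the eigenvalues of $C_i$ lie in $[L-\frac14,L+\frac14]$. Lemma \ref{lem:drift} and Cauchy--Schwarz give
\begin{equation}\label{eq:blockG}
\|G_i^\top\theta\|^2\leq\tfrac94n\,\theta^\top\Sigma_i\theta,\qquad \Sigma_i\preceq3nI.
\end{equation}
Since $L\geq5n$, we have $G_iC_i^{-1}G_i^\top\preceq\frac12\Sigma_i$. Summing (\ref{eq:drift}) over the block gives the Lyapunov inequality
\begin{equation}\label{eq:lyap}
J_iC_iJ_i^\top=C_i+G_i+G_i^\top+G_iC_i^{-1}G_i^\top\preceq C_{i+1}-\tfrac12\Sigma_i .
\end{equation}

\subsection{The Sampled Lookahead Algorithm}

For $in\leq t\leq(i+1)n$, define the centered virtual change
\[ \Delta_i(t)=\sum_{s=in}^{t-1}\big[\xi(s)+h_s(\omega(s))-h_{s+1}(\omega(s+1))\big],\qquad \Delta_i=\Delta_i((i+1)n). \]
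An \emph{isolated block} $i$ with control $z$ is the following experiment. Draw $\omega(in),\ldots,\omega((i+1)n)$ from their unconditional joint law, and use the selection rule with the fixed control $z$ in each slot. Let $\bar\Delta_i(z)$ be the mean of $\Delta_i$ in this experiment. By (\ref{eq:linear}) and (\ref{eq:decomp}),
\begin{equation}\label{eq:blockmean}
\|\bar\Delta_i(z)-G_iz\|\leq\sum_{t\text{ in block }i}e_t(z).
\end{equation}
Finally let $U(t)=R\sum_{s<t}\xi(s)$ be the virtual displacement since the start of the frame.

\medskip\noindent\emph{\underline{Sampled Lookahead Algorithm (SLA)}:} Begin each frame with $y_0=0$ and $W_{-1}=0$.
\begin{enumerate}
\item \emph{Control:} Throughout block $i$ use the control $z_i=C_i^{-1}y_i$, where
\begin{equation}\label{eq:y}
y_{i+1}=J_iy_i+W_{i-1},\qquad W_i=\Delta_i-\bar\Delta_i(z_i).
\end{equation}
\item \emph{Selection:} On slot $t$, if $\|U(t)\|_\infty>\Gamma$, \emph{halt}: buy and sell nothing for the rest of the frame. Otherwise observe $\omega(t)$ and apply the selection rule.
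\item \emph{Purchasing:} If the selected candidate buys $A_m$ units of material $m$, buy $\min[A_m,\,Q_{max}-Q_m(t)]$ units.
\item \emph{Pricing and Sales:} Post the candidate's offers and prices, and observe the demand. Go through the candidate's sales one unit at a time. Sell the unit if the remaining real inventory allows it, and otherwise \emph{decline} it.
\end{enumerate}

The control $z_i$ depends only on $W_0,\ldots,W_{i-2}$, so it is known a full block before it is used. In (\ref{eq:y}) the expected effect of the control enters at once, through $J_i$, while the noise enters one block late. This is the usual predictor construction for feedback with delay.

\subsection{Deterministic Queue Bounds}

\begin{lem}[Finite Buffer Implementation]\label{lem:buffer}
If $Q(0)\in[0,Q_{max}]^M$, then SLA is feasible and has buffer size $Q_{max}$. Over the slots of a frame that precede halting, its total real profit is at least the total virtual profit minus $\phi_{max}MQ_{max}$.
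\end{lem}

\begin{proof}
The first claim follows from steps 3 and 4. For the second, define the virtual inventory $Q^v(t)=(\Gamma+B)\one+U(t)$ and the deficit $\sum_m(Q^v_m-Q_m)^+$. The deficit starts at no more than $MQ_{max}$. A candidate has buffer size $B$, so it uses at most $B$ units and buys at most $B$ units of each material. On a slot before halting, we thus have $Q^v_m(t)\geq B$ and $Q^v_m(t+1)\leq2\Gamma+2B$. In particular, the virtual inventory covers all of the candidate's sales.

Update both inventories one unit of product at a time. A unit that is sold leaves their difference unchanged. A unit of product $k$ is declined only if $Q_m<\beta_{mk}\leq Q^v_m$ for some $m$. It then lowers only the virtual inventory, and reduces the deficit by at least $1$.

Now add the purchases. A full purchase leaves the difference unchanged. After a reduced purchase of material $m$, we have $Q_m(t+1)\geq Q_{max}-B\geq Q^v_m(t+1)$, so that material has no deficit. Hence the deficit never increases, and at most $MQ_{max}$ units are declined. Each loses at most $\phi_{max}$, and reducing a purchase does not increase its cost.
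\end{proof}

\subsection{Performance Analysis of SLA}

For the analysis, let the virtual process continue to the end of the frame even if the plant halts. We first bound the noise in one block.

\begin{lem}[Block Noise]\label{lem:noise}
In an isolated block $i$ with any control $z$, for all $in\leq t\leq(i+1)n$ and $\|\theta\|\leq1/(16\sqrt n)$,
\[ \|\expect{\Delta_i(t)}\|\leq\sqrt n,\qquad \expect{\exp\ip\theta{\Delta_i(t)-\mathbb{E}\Delta_i(t)}}\leq\exp\big(34\,\theta^\top\Sigma_i\theta\big). \]
\end{lem}

\begin{proof} See Appendix A. \end{proof}

Real blocks are not isolated, so we couple them to isolated ones. The virtual outcome of a slot is a function of the control, the state, and an auxiliary variable that generates the candidates, the coin and the seed. The auxiliary variables can be taken i.i.d.\ and independent of the chain.

Let $i\geq2$. By (\ref{eq:mix}), the law of $\omega(in),\ldots,\omega((i+1)n)$ given $\omega((i-1)n)$ is within total variation distance $2^{-2\ell}\leq e^{-\ell}$ of its unconditional law. For independent states the distance is zero. Using maximal coupling, generate a \emph{copy} of these states from their true values, $\omega((i-1)n)$ and fresh randomness. Given $\omega((i-1)n)$, the copy has the unconditional law and differs from the true states with probability at most $e^{-\ell}$. For $i=0,1$, let the copy equal the true states.

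Let $\mathcal H_i$ be generated by $\omega(0),\ldots,\omega((i+1)n)$ and by the auxiliary variables and copies of blocks $0,\ldots,i$. Let it be trivial for $i<0$. Then $z_i$ is $\mathcal H_{i-2}$-measurable. \emph{Replay} block $i$ on its copy, with the same control $z_i$ and the same auxiliary variables. By the Markov property, conditionally on $\mathcal H_{i-2}$ the replay is an isolated block with control $z_i$.

Let $\hat W_i$ be the value of $W_i$ in the replay. It is $\mathcal H_i$-measurable and has mean zero given $\mathcal H_{i-2}$. Define $\hat y_0=\hat W_{-1}=0$, $\hat y_{i+1}=J_i\hat y_i+\hat W_{i-1}$ and $\hat z_i=C_i^{-1}\hat y_i$. Let $\mathcal E$ be the event that every copy equals the true states. Then $\Pr[\mathcal E^c]\leq Te^{-\ell}$, and on $\mathcal E$ all hatted variables equal the true ones.

\begin{lem}[Size of the Control]\label{lem:y}
For every block $j$ we have $\expect{\hat y_j}=0$ and
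\begin{equation}\label{eq:ymgf}
\expect{\exp\ip\theta{\hat y_j}}\leq e^{\ell}\quad\text{whenever }\|\theta\|\leq1/(5000\sqrt n).
\end{equation}
Further, $\expect{e_t(\hat z_j)}\leq e^{-\ell}$ for every slot $t$ of block $j$.
\end{lem}

\begin{proof}
Set $\theta_j=\theta$ and $\theta_i=J_i^\top\theta_{i+1}$ for $0\leq i<j$. These vectors are deterministic, and
\[ \ip\theta{\hat y_j}=\sum_{i=0}^{j-2}\ip{\theta_{i+2}}{\hat W_i}. \]
This shows that the mean is zero. Put $d_i=\theta_{i+1}^\top\Sigma_i\theta_{i+1}$. By (\ref{eq:lyap}),
$\theta_i^\top C_i\theta_i\leq\theta_{i+1}^\top C_{i+1}\theta_{i+1}-d_i/2$. Telescoping gives
\[ \|\theta_i\|\leq2\|\theta\|,\qquad \sum_{i<j}d_i\leq3L\|\theta\|^2 . \]
We next account for the delay. By (\ref{eq:blockG}) and $L\geq5n$,
\[ \|\theta_{i+1}-\theta_{i+2}\|^2=\|C_{i+1}^{-1}G_{i+1}^\top\theta_{i+2}\|^2\leq\frac{9n\,d_{i+1}}{4(L-1/4)^2}\leq\frac{d_{i+1}}{6n}. \]
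Since $\Sigma_i\preceq3nI$, it follows that $\theta_{i+2}^\top\Sigma_i\theta_{i+2}\leq2d_i+d_{i+1}$. Hence
\[ \sum_{i=0}^{j-2}\theta_{i+2}^\top\Sigma_i\theta_{i+2}\leq9L\|\theta\|^2 . \]

Split $\ip\theta{\hat y_j}$ into its terms with $i$ even and with $i$ odd, and apply Cauchy--Schwarz. Within either part, the terms before $i$ are $\mathcal H_{i-2}$-measurable. As $\|2\theta_{i+2}\|\leq1/(16\sqrt n)$, Lemma \ref{lem:noise} can be applied conditionally to one term at a time, starting from the last. We obtain
\[ \expect{\exp\ip\theta{\hat y_j}}\leq\exp\big(\tfrac12\cdot34\cdot4\cdot9L\|\theta\|^2\big)=\exp\big(612L\|\theta\|^2\big)\leq e^\ell . \]

For the last claim, fix values of $S^1,S^2$, and let $u=C_j^{-1}(S^1-S^2)$ and $\lambda=2\ell\sqrt n$. Then $\|\lambda u\|\leq4\lambda/L=1/(5000\sqrt n)$. Using $x^+\leq e^{\lambda x}/\lambda$ and (\ref{eq:ymgf}),
\[ \expect{\big(|\ip u{\hat y_j}|-n^{-1/2}\big)^+}\leq\frac2\lambda\,e^{-2\ell}e^{\ell}\leq e^{-\ell}. \]
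Averaging over the signals in the definition of $e_t$ completes the proof.
\end{proof}

\begin{lem}[Virtual Performance]\label{lem:virtual}
In each frame:

(a) $|\expect{\phi^v(t)}-\expect{\phi^*(t)}|\leq5T\phi_{max}e^{-\ell}$ for every slot $t$.

(b) The probability of halting is at most $10MTe^{-\ell}$.
\end{lem}

\begin{proof}
(a) Let $t$ lie in block $j$. Replacing $\phi^v(t)$ by its value in the replay changes its mean by at most $2\phi_{max}e^{-\ell}$. By (\ref{eq:select}), the mean in the replay is $\expect{\phi^*(t)}+\expect{\psi(z_j)}$, where
\[ \psi(z)=\tfrac12\expect{\clip\ip z{S^1-S^2}\,(\phi^1-\phi^2)} \]
is a deterministic function bounded by $\phi_{max}$. Replacing $z_j$ by $\hat z_j$ changes the mean by at most $2T\phi_{max}e^{-\ell}$. Now $\psi(z)$ is within $\phi_{max}e_t(z)$ of a linear function of $z$. Lemma \ref{lem:y} therefore gives $|\expect{\psi(\hat z_j)}|\leq\phi_{max}e^{-\ell}$. Adding the three errors proves (a).

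(b) By (\ref{eq:y}), $y_j=\sum_{i<j}(G_iz_i+W_{i-1})$. Also $\Delta_i=W_i+\bar\Delta_i(z_i)$. So for $t$ in block $j$,
\[ \frac{U(t)}R=\big[h_t(\omega(t))-h_0(\omega(0))\big]+\sum_{i<j}\big[\bar\Delta_i(z_i)-G_iz_i\big]+y_j+W_{j-1}+\Delta_j(t). \]
The first term has norm at most $1$. On $\mathcal E$ we may replace the other terms by their hatted or replayed versions, which we bound as follows.
\begin{itemize}
\item By (\ref{eq:blockmean}), Lemma \ref{lem:y} and Markov's inequality, $\sum_i\|\bar\Delta_i(\hat z_i)-G_i\hat z_i\|$, summed over all blocks, exceeds $1$ with probability at most $Te^{-\ell}$.
\item By (\ref{eq:ymgf}), a given coordinate of $\hat y_j$ exceeds $10^4\sqrt n\,\ell$ in magnitude with probability at most $2e^{-\ell}$.
\item For $\|\theta\|=1/(16\sqrt n)$, the exponential bound in Lemma \ref{lem:noise} is at most $e^{102/256}<3/2$. So a given coordinate of $\hat W_{j-1}$ exceeds $16\sqrt n\,\ell$ in magnitude with probability at most $3e^{-\ell}$. The same holds for the replayed $\Delta_j(t)$, with threshold $16\sqrt n\,\ell+\sqrt n$.
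\end{itemize}
Take a union bound over slots and coordinates, and include $\mathcal E^c$. Outside an event of probability $(2T+8MT)e^{-\ell}$, we have $\|U(t)\|_\infty\leq10035R\sqrt n\,\ell\leq\Gamma$ for all $t<T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Halting forfeits at most $T\phi_{max}$ of virtual profit. Let $w$ denote the state sequence of a frame. Lemmas \ref{lem:buffer} and \ref{lem:virtual}, with the choice of the plan, give
\begin{equation}\label{eq:frame}
\frac1T\sum_{t=0}^{T-1}\expect{\phi(t)}\geq\frac{\expect{v_B(w)}}T-\frac\epsilon3-\frac{\phi_{max}MQ_{max}}T-15MT\phi_{max}e^{-\ell}.
\end{equation}
The virtual process does not depend on the real inventory, and Lemma \ref{lem:buffer} holds on every sample path. Hence (\ref{eq:frame}) is valid in every frame, whatever inventory the earlier frames leave.

Let $T$ be the smallest multiple of $n$ that is at least $3\phi_{max}MQ_{max}/\epsilon$. The second loss term is then at most $\epsilon/3$. By (\ref{eq:params}), $T=O(\Lambda^2\ell^{3/2})$, so the last term is $O(\epsilon\Lambda^3\ell^{3/2}e^{-\ell})$. Since $\Lambda\geq2$, this is at most $\epsilon/3$ when $\ell=\lceil c\log\Lambda\rceil$ for a large enough universal constant $c$. With this choice $T=O(\Lambda^3)$, and $Q_{max}=O(R\sqrt n\,\ell)$ has the stated size in both cases. Summing (\ref{eq:frame}) over frames and using (\ref{eq:subadd}) proves the theorem.
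\end{proof}

\section{Unknown Transition Probabilities}\label{sec:unknown}

The frame length and the buffer size depend on the chain only through $\tau$. This makes it easy to replace the true chain by an estimate.

\begin{cor}
Suppose $\omega(t)$ is an irreducible time-homogeneous chain on a known finite set, with mixing time at most $\tau$. Suppose the plant knows $\tau$ and the supply conditions and demand law in each state, but not the transition probabilities. Then for $B,\epsilon,\Lambda$ as in Theorem \ref{thm:main}, a causal policy with buffer size $O(B\sqrt{M\tau}\log^{3/2}\Lambda)$ achieves
\[ \liminf_{t\rightarrow\infty}\frac1t\Big[\sum_{s=0}^{t-1}\expect{\phi(s)}-\Phi_B(t)\Big]\geq-\epsilon . \]
\end{cor}

\begin{proof}
Choose the parameters of SLA for mixing time $2\tau$. At the start of each frame, form the empirical transition matrix. If it is defined and has mixing time at most $2\tau$, run SLA for the chain with that matrix, started at the current state. Otherwise stay idle for the frame. Also halt on any observation that is impossible under the estimate.

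The estimates converge with probability 1. For the true chain, the distance in (\ref{eq:mix}) after $2\tau$ slots is at most $1/4$, so the test is eventually always passed. Let $\delta_j$ be the total variation distance between the estimated and true laws of the states in frame $j$, given the history. Since $T$ is fixed, $\delta_j\rightarrow0$ with probability 1.

When the test is passed, (\ref{eq:frame}) holds under the estimated law. Passing to the true law changes each side by at most $2\phi_{max}\delta_j$. By bounded convergence, the expected extra loss in frame $j$ tends to zero. Averaging over frames and using (\ref{eq:subadd}) completes the proof.
\end{proof}

\section{Conclusions}

For an assembly plant driven by an observed Markov chain with mixing time $\tau$, we have shown that a causal policy can come within $\epsilon$ of any policy with unlimited lookahead on the states. It needs buffers larger by a factor $\sqrt{M\tau}$, times a polylogarithmic term. The factor $\sqrt{M\tau}$ is necessary in the worst case. The proof rests on the fact that a bounded inventory path, even one chosen with knowledge of the future, contains a restoring force that a causal policy can use.

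Three questions remain. The worst-case dependence on $\epsilon$ lies between roughly $\log^{1/2}(1/\epsilon)$ and $\log^{3/2}(1/\epsilon)$, and we have not closed this gap. Lemma \ref{lem:drift} uses the Markov property of the observed state, so hidden chains and general mixing processes are not covered. Finally, we do not know whether the same guarantee can be had with the low per-slot complexity of the algorithm in \cite{NH}.

\section*{Appendix A --- Proof of Lemma \ref{lem:noise}}

We use the following fact. If $\zeta_1,\ldots,\zeta_{n'}$ are martingale differences with $n'\leq n$ and $|\zeta_s|\leq1/(2\sqrt n)$, then
\begin{equation}\label{eq:mart}
\expect{\exp\textstyle\sum_s\zeta_s}\leq\exp\big(4\textstyle\sum_s\expect{\zeta_s^2}\big).
\end{equation}
To see this, let $V\leq1/4$ be the sum of the conditional variances. Since $e^x\leq1+x+x^2$ for $|x|\leq1$, we have $\expect{\exp(2\sum_s\zeta_s-4V)}\leq1$. By Cauchy--Schwarz, the left side of (\ref{eq:mart}) is at most $(\mathbb{E}e^{4V})^{1/2}\leq(1+8\mathbb{E}V)^{1/2}\leq e^{4\mathbb{E}V}$.

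\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $\bar\xi_s(\omega)=\expect{\xi^*(s)\mid w(s)=\omega}$. Let $v_s$ be the function $\omega\mapsto\Var(\ip\theta{\xi^*(s)}\mid w(s)=\omega)$ evaluated at $\omega(s)$, so that $v_s\leq\|\theta\|^2$. Put
\[ c(s)=\xi(s)-\expect{\xi(s)\mid\omega(s)},\qquad d(s)=\expect{\xi(s)\mid\omega(s)}-\bar\xi_s(\omega(s)). \]
By (\ref{eq:decomp}), with all sums over $in\leq s<t$,
\[ \Delta_i(t)=\sum r(s)-\sum a(s)+\sum c(s)+\sum d(s). \]
Each of the first three sums is a martingale in its own filtration. For $r$ this is reverse time, which is valid because an isolated block has the unconditional law. For $c$, reveal all the states first and then the slots in order. The terms have norm at most $2$. The selected increment is one of two candidate increments, so
\[ \expect{\ip\theta{c(s)}^2\mid\omega(s)}\leq\expect{\ip\theta{\xi(s)-\bar\xi_s(\omega(s))}^2\mid\omega(s)}\leq2v_s . \]

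For the fourth sum, (\ref{eq:select}) and the clipping give $|\ip\theta{d(s)}|\leq\frac1{2\sqrt n}\sqrt{2v_s}$. Hence $\chi=\sum\ip\theta{d(s)}$ satisfies
\[ \chi^2\leq\tfrac12\sum v_s\leq\tfrac12n\|\theta\|^2 . \]
This holds for every $\theta$, and so $\|\expect{\Delta_i(t)}\|\leq\sqrt n$.

Now let $\|\theta\|\leq1/(16\sqrt n)$, and apply H\"older's inequality with four equal exponents. The first three factors are bounded by (\ref{eq:mart}) with $\zeta_s=\pm4\ip\theta{\cdot}$. For the fourth, $4|\chi-\mathbb{E}\chi|\leq1$, so $\mathbb{E}e^{4(\chi-\mathbb{E}\chi)}\leq e^{16\mathbb{E}\chi^2}$. The logarithm of the desired expectation is therefore at most
\[ 16\sum\expect{\ip\theta{r(s)}^2}+16\sum\expect{\ip\theta{a(s)}^2}+(32+2)\sum\expect{v_s}\leq34\,\theta^\top\Sigma_i\theta. \qedhere \]
\end{proof}

\section*{Appendix B --- Proof of Theorem \ref{thm:lower}}

\begin{proof}
\emph{The system.} Let $\one,g_1,\ldots,g_{M-1}\in\{-1,1\}^M$ be the orthogonal columns of a Sylvester--Hadamard matrix. Put $\sigma=\tau+1$ and $p=2\sigma M^2$. For each $j$ there are two products, $(j,+)$ and $(j,-)$, which use the material vectors $(\one+g_j)/2$ and $(\one-g_j)/2$. Each uses $M/2$ units in total. On every slot, $b$ units of each material are available for free. Assembly is also free.

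The state is a pair $(j,x)$ with $1\leq j<M$ and integer $|x|\leq\sigma$. In this state, consumers request $2b$ units of product $(j,\pm)$ if its price is at most $p\pm x$, and request nothing else. The allowed prices are the integers from $0$ to $p+\sigma$. So $\phi_{max}=4b(p+\sigma)=O(B\tau M^2)$ is a valid bound.

After each slot, with probability $1/\sigma$, the state \emph{resets} to $(j',0)$ with $j'$ uniform. Otherwise $j$ is kept and $x$ \emph{moves} by $\pm1$ with equal probabilities, except that it stays fixed if $|x|=\sigma$. The chain is ergodic. Two copies can be coupled at their first reset, and $(1-1/\sigma)^\tau\leq1/2$, so (\ref{eq:mix}) holds. In steady state, $\mathbb{E}x^2$ is at most the mean time since the last reset, which is $\sigma-1$. Thus $\Pr[|x|=\sigma]\leq(\sigma-1)/\sigma^2\leq1/4$, and a transition is a move with probability at least $3/8$.

\emph{The benchmark.} Start with $2b\leq B$ units of each material, and take the full supply on every slot $t\geq1$. Associate with each transition from $t$ to $t+1$ the sale of $b$ units of both current products. If $x$ is about to move up, sell $(j,-)$ on slot $t$ and $(j,+)$ on slot $t+1$. If it is about to move down, use the opposite order. Otherwise sell both on slot $t$. Always charge the highest accepted price.

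The sales for one transition use $b$ units of every material, and the purchase on slot $t+1$ replaces them. So the inventory covers all sales and never exceeds $2b$. At most $2b$ units of a product are sold per slot. A move earns $b(2p+1)$ and any other transition earns $2bp$. Therefore
\begin{equation}\label{eq:clair}
\liminf_{t\rightarrow\infty}\Phi_B(t)/t\geq2bp+3b/8 .
\end{equation}

\emph{Causal policies.} Let $\rho=Q_{max}/2$ and $y_i=\ip Q{g_i}/M$. Since every $g_i$ is orthogonal to $\one$, we have $\|y\|^2\leq\|Q-\rho\one\|^2/M\leq\rho^2$.

Consider one \emph{cycle}, consisting of the slots from a reset up to the next reset. Condition on the history before the new index $j$ is drawn. Let $y,y'$ be the values at the start and end of the cycle. Let $x'$ be the last value of $x$ in the cycle, and let $u$ be the total number of units of supply that the plant refuses during it. Then $x'$ is independent of $j$, with mean zero and $\mathbb{E}x'^2\leq\sigma$. Because $j$ is uniform,
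\begin{equation}\label{eq:fresh}
\mathbb{E}y_j^2\leq\rho^2/(M-1).
\end{equation}

Let $\nu_t$ be the sales of $(j,+)$ minus the sales of $(j,-)$ on slot $t$, and let $\nu$ be the sum of $\nu_t$ over the cycle. The profit of the cycle is at most $p\cdot(\text{units sold})+\sum_t\nu_tx(t)$. Counting materials,
\begin{equation}\label{eq:base}
p\cdot(\text{units sold})=2bp\cdot(\text{cycle length})-\frac{2p}M\,u-\frac{2p}M\cdot\big(\text{increase of }\textstyle\sum_mQ_m\big).
\end{equation}
Given the history through a slot $t$ of the cycle, the mean of $x'$ is $x(t)$. Causality therefore gives $\expect{\sum_t\nu_tx(t)}=\expect{\nu x'}$.

Taking the full supply does not change $y$. Sales lower $y_j$ by $\nu/2$ and leave the other coordinates fixed. Refused supply changes $y$ by a vector of norm at most $u$. Consequently
\[ |\nu-2(y_j-y_j')|\leq2u,\qquad y_j'^2\leq y_j^2+\|y'\|^2-\|y\|^2+2\rho u, \]
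where the second inequality uses $\sum_{i\neq j}(y_i-y_i')(y_i+y_i')\leq2\rho u$. Let $\lambda=\sqrt{\sigma(M-1)}/\rho$. We have $\expect{y_jx'}=0$, $|x'|\leq\sigma$ and $-2y_j'x'\leq\lambda y_j'^2+x'^2/\lambda$. Together with (\ref{eq:fresh}), these give
\[ \expect{\nu x'}\leq Q_{max}\sqrt{\frac\sigma{M-1}}+\lambda\expect{\|y'\|^2-\|y\|^2}+(2\lambda\rho+2\sigma)\expect u . \]
Since $2\lambda\rho+2\sigma\leq4\sigma M=2p/M$, the last term is cancelled by the term in $u$ in (\ref{eq:base}).

So the expected profit of a cycle, in excess of $2bp$ per slot, is at most $Q_{max}\sqrt{\sigma/(M-1)}$ plus the expected change of a bounded function of the inventory. Sum this over the cycles that begin before slot $t$. Whether a cycle is included is known at its start, and their expected number is at most $1+t/\sigma$. The changes telescope. The slots before the first reset, and the slots of the last cycle from $t$ onward, contribute an expected amount that is bounded in $t$. Hence
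\[ \limsup_{t\rightarrow\infty}\frac1t\sum_{s<t}\expect{\phi(s)}\leq2bp+\frac{Q_{max}}{\sqrt{\sigma(M-1)}} . \]
Comparing with (\ref{eq:clair}) and using $\sigma\geq\tau$ proves the theorem.
\end{proof}

\section*{Appendix C --- Proof of Theorem \ref{thm:log}}

The proof adapts the orthogonal vector argument from online vector balancing \cite{Barany,BJSS}. It uses the theorem of B\'ar\'any and Grinberg \cite{BaGr}: for any norm on $\mathbb{R}^d$ and any finite sequence of vectors of norm at most $1$, there are signs for which all signed partial sums have norm at most $2d$.

\begin{proof}
Let $N=4\gamma$, so that $B=9N$. The state $j$ is uniform on $\{0,\ldots,N\}$. In state $j$ the material vector $u_j=(N,j)$ is available for free, and one unit of a product that uses $2u_j$ is requested. Its only allowed price is $(N+j)/(2N)\leq1$, and assembly is free. Profit is thus $1/(4N)$ per unit of material used. With finite buffers, the long run loss relative to using all supply is $1/(4N)$ per unit of supply refused.

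If the plant takes all the supply, its inventory changes by $+u_j$ without a sale and by $-u_j$ with one. By \cite{BaGr} for the maximum norm, a plant with lookahead can start at $(5N,5N)$ and stay in $[N,9N]^2$. On a slot with a sale, $Q(t)=Q(t+1)+u_j\geq2u_j$, so the sale is feasible. The benchmark therefore refuses no supply.

Now consider a causal policy with buffer size at most $\gamma B/9=\gamma N$. Put $z=Q-(\gamma N,-\gamma N)$. Then $z_1\in[-\gamma N,0]$ and $z_2\in[\gamma N,2\gamma N]$, so $\|z\|^2\in[\gamma^2N^2,5\gamma^2N^2]$. Call a state \emph{bad} if it is an integer nearest to $N|z_1|/z_2\in[0,N]$. A bad state $j$ has $|\ip z{u_j}|\leq z_2/2\leq N^2/4$. If no supply is refused in such a state, $\|z\|^2$ increases by at least $N^2/2$, with or without a sale.

Hence $8\gamma^2+1$ consecutive bad states force a refusal. Given the past, each state is bad with probability at least $1/(N+1)$. The long run loss per slot is therefore at least
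\[ \frac{(N+1)^{-(8\gamma^2+1)}}{4N(8\gamma^2+1)}=\exp\big(-O(\gamma^2\log\gamma)\big). \qedhere \]
\end{proof}

\end{document}
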